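\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\NN}{\mathbf{n}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A sharp extensivity threshold for random T-tessellations with bounded blocking numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2013, Kiêu, Adamczyk-Chauvat, Monod and Stoica introduced a completely random T-tessellation, together with Gibbs modifications subject to a stability condition taken from point process theory. For point processes, stability makes the log-partition function at most proportional to the area. We study how far this carries over to T-tessellations. Dilate a convex polygon by a large factor $R$, and condition its completely random T-tessellation so that no internal segment blocks more than $K$ others. The log-partition function and the number of cells are shown to be of order $R^2$ if $2\le K\le 6$, and of order $R^{(K+2)/4}$ if $K\ge7$. In the second case a positive proportion of the segments have length of order $R$, and the model seen from a uniform point does not converge to a tessellation of the plane. The exponents come from a sharp criterion for models given by weights on segments. When the weights of short non-blocking segments are bounded below, the critical growth for the weight of a segment of length $l$ that blocks $b$ others is $l^{3-b/2}$.
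\end{abstract}

\tableofcontents

\section{Introduction}

Tessellations with only T-vertices are used to represent crack patterns and agricultural landscapes \cite{landscape,survey}. A model for such patterns should be usable in large windows as well as in small ones. In particular, its number of cells and the logarithm of its partition function should grow no faster than the area. The latter property is called \emph{extensivity}. For Gibbs point processes it follows at once from stability \cite{ruelle}.

Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{kams} built a Gibbsian framework for T-tessellations along the lines of point process theory. The part of the Poisson process is played by their completely random T-tessellation (CRTT), and a density is called stable if it grows at most exponentially with the number of segments. Their models are defined in bounded domains. They expected the CRTT to extend to the plane, and they noted that Gibbs models would need further conditions, which they left unspecified. Our aim is to find the conditions required by extensivity.

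The closest earlier work is that of Kahn \cite{kahn}. He bounded the number of T-tessellations on given lines, and deduced that stable densities are integrable in every bounded convex domain. His bound gives no estimate of the order of the area. The T-tessellation of Arak, Clifford and Surgailis \cite{acs} has an explicit partition function, but this relies on one exactly tuned energy. Infinite-volume theories exist for Voronoi and Delaunay interactions \cite{ddg} and for cell division processes \cite{gst}, with other reference measures. We know of no earlier extensivity criterion in the framework of \cite{kams}.

The main result concerns a purely combinatorial constraint. The CRTT conditioned so that every segment blocks at most $K$ others is extensive if and only if $K\le6$. For $K\ge7$ its log-partition function in a domain of size $R$ has order $R^{(K+2)/4}$. The value $6$ has a simple heuristic explanation. If cells have unit area, a segment of length $l$ in a bundle of similar segments can be shifted by about $l^{-1}$ and rotated by about $l^{-2}$. This loss of freedom is familiar from hard rods \cite{onsager}. On the other hand, a short segment joining two long ones can slide over a distance $l$, which is worth $l^{1/2}$ for each of its ends. A long segment blocking $b$ short ones therefore contributes $l^{b/2-3}$. Most of the paper is spent proving that no other arrangement does better, however many length scales it mixes.

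Section~\ref{sec:space} fixes the notation. Section~\ref{sec:families} constructs the tessellations that give the lower bounds. Section~\ref{sec:inequality} states the weighted inequality from which all upper bounds follow. Section~\ref{sec:gibbs} derives the extensivity criterion and applies it to examples. Section~\ref{sec:threshold} establishes the threshold and describes typical tessellations on both sides of it. We do not construct a whole-plane model for $K\le6$. This and other open questions are collected in Section~\ref{sec:discussion}.

Random objects are printed in bold. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the shape of the domain and on the model, but not on the size $R$. The longer proofs are given in the appendices.

\section{T-tessellations and blocking numbers}
\label{sec:space}

Let $D$ be a compact convex polygon with non-empty interior and diameter $1$, and let $D_R=RD$. A \emph{T-tessellation} of $D_R$ is a finite subdivision into convex polygonal cells with two properties \cite{kams}. Each vertex other than a corner of $D_R$ has three incident edges, two of them aligned. No line carries two distinct \emph{segments}, a segment being a maximal union of aligned contiguous edges.

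From now on, segments are always internal: the sides of $D_R$ are not counted and are never constrained. The length of a segment $s$ is $l(s)$. A tessellation $T$ with $n(T)$ segments, none ending at a corner, has $n(T)+1$ cells.

\begin{definition}
The blocking number $b(s)$ is the number of segments with an end in the relative interior of $s$. The set of T-tessellations in which all blocking numbers are at most $K$ is denoted by $\cT^K$.
\end{definition}

Thus $s$ consists of $b(s)+1$ edges, and it is non-blocking in the sense of \cite{kams} when $b(s)=0$. Counting ends gives
\begin{equation}\label{eq:sumb}
\sum_s b(s)\le 2n(T).
\end{equation}
The difference between the two sides is the number of ends on the boundary, so the natural range is $K\ge2$.

The Haar measure $d\ell$ on lines is normalized as in \cite{kams}. The lines hitting a convex body have mass equal to its perimeter divided by $\pi$. This mass is at most $R$ for $D_R$, and it is $2l/\pi$ for a line segment of length $l$. For lines $y=a+px$,
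\begin{equation}\label{eq:haar}
d\ell=\frac{da\,dp}{\pi(1+p^2)^{3/2}}.
\end{equation}
Let $\cT(L)$ be the set of T-tessellations of $D_R$ whose segments are supported by exactly the lines of $L$. Define
\begin{equation}\label{eq:nu}
\nu_R(A)=\sum_{n\ge0}\frac1{n!}\int\#\bigl(A\cap\cT(\{\ell_1,\dots,\ell_n\})\bigr)\,d\ell_1\cdots d\ell_n .
\end{equation}
The empty tessellation has mass $1$. The CRTT with parameter $\tau>0$ has distribution proportional to $\tau^{n(T)}\nu_R(dT)$. Two consequences of \eqref{eq:nu} will be used repeatedly.
\begin{itemize}
\item \emph{Scaling.} A dilation by $t$ multiplies the mass of a set of tessellations with $n$ segments by $t^n$.
\item \emph{Labelling.} Suppose that to each ordered tuple of lines in a set $B$ we attach a tessellation in $A$ supported by these lines, and that distinct tuples receive distinct tessellations. Then $\nu_R(A)$ is at least the product measure of $B$. The contributions of several sets $B$ add up if they yield different tessellations.
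\end{itemize}

Almost every finite set of lines is in \emph{general position}: no two are parallel, no three are concurrent, no two meet on the boundary and none contains a corner. An element of $\cT(L)$ is then the same thing as a choice of one line segment in $D_R$ on each line, such that the relative interiors are disjoint and each end lies on the boundary or in the relative interior of another segment. Indeed no face of such a family has a reflex angle. See also \cite[Section~3]{kahn}.

A tessellation is determined up to exponentially many possibilities once a point of each segment is known.

\begin{proposition}\label{prop:anchors}
Let $L$ consist of $n$ lines in general position. On each of them fix a point, called its anchor, which is interior to $D_R$ and lies on no other line of $L$. At most $18^n$ tessellations in $\cT(L)$ have every anchor on a segment.
\end{proposition}

The proof is in Appendix~\ref{app:anchors}. It adapts to arbitrary directions the deletion argument used by Ackerman, Barequet and Pinter \cite{abp} for rectangulations of point sets. That argument follows the one of Santos and Seidel \cite{ss} for triangulations.

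\section{Two families of T-tessellations}
\label{sec:families}

The first family is made of thin ladders. Long parallel segments joined by short ones already appear in \cite[Lemma~5.1]{kahn}, where the lines are fixed and blocking numbers are unbounded. Here the blocking number is prescribed, and the measure of the admissible lines has to be taken into account.

\begin{proposition}\label{prop:ladders}
Fix an integer $b\ge0$, and let $\omega$ be the side of a square contained in $D$. For all $m\ge1$ and $R>0$ there is a set of T-tessellations of $D_R$ of mass at least
\[
\left(\frac{c\,R^{b+2}}{m^4}\right)^m
\]
whose elements have the following form. There are $2m$ segments with blocking number $b$ and length between $\omega R$ and $R$. The remaining $bm$ segments are non-blocking and have length at most $R/m$. Every cell has area at least $cR^2/m$. The constant $c$ depends only on $b$ and $\omega$.
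\end{proposition}

\begin{proof}
By scaling, take $R=1$. Choose coordinates with $[0,\omega]^2\subset D$, so that $|x|,|y|\le1$ on $D$. Put $\varepsilon=\omega/(2m+1)$ and $\delta=\omega/(b+1)$.

For $1\le i\le2m$, choose a line $y=a+px$ with $|a-i\varepsilon|\le\varepsilon/8$ and $|p|\le\varepsilon/8$, and draw its whole chord. This chord stays within $\varepsilon/4$ of the height $i\varepsilon$. Hence the chords are disjoint and cross the square.

For each pair $(i,j)$ with $1\le i\le m$ and $1\le j\le b$, choose a line $x=a+py$ with $|a-j\delta|\le\delta/8$ and $|p|\le\delta/8$. Draw its part between the chords $2i-1$ and $2i$. This part stays within $\delta/4$ of the abscissa $j\delta$, and its length is at most $2\varepsilon\le1/m$.

For almost every choice we get a T-tessellation with the stated blocking numbers. Each cell contains a rectangle with sides $\varepsilon/2$ and $\delta/2$. The tessellation determines the labelled lines. By \eqref{eq:haar} and labelling, the mass is at least $(\varepsilon^2/60)^{2m}(\delta^2/60)^{bm}$.
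\end{proof}

For small blocking numbers it is more efficient to use segments of bounded length.

\begin{proposition}\label{prop:weave}
For every $\tau>0$ and all large $R$,
\[
\int_{\cT^2}\tau^{n(T)}\,\nu_R(dT)\ge e^{cR^2}.
\]
\end{proposition}

This is proved in Appendix~\ref{app:weave} by perturbing the Pythagorean tiling, in which each segment blocks exactly two others.

\section{A weighted volume inequality}
\label{sec:inequality}

Fix a length $r>0$. A segment is \emph{long} if $l(s)\ge r$, and \emph{short} otherwise. For a long segment $s$, let $b_r(s)\le b(s)$ be the number of short segments that it blocks.

\begin{definition}
The weight of $T$ at scale $r$ is
\[
V_r(T)=r^{-n(T)}\prod_{s\ \mathrm{long}}\left(\frac{l(s)}r\right)^{3-b_r(s)/2}\sqrt{b_r(s)!}.
\]
\end{definition}

\begin{theorem}\label{thm:volume}
There is an absolute constant $C_0$ such that, for all $R,r>0$ and $n\ge0$,
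\[
\int_{n(T)=n}V_r(T)\,\nu_R(dT)\le C_0^{\,n}\exp\bigl(C_0(1+R^2/r^2)\bigr).
\]
\end{theorem}

A second expression of $V_r$ is convenient in applications. Let $q_r(T)$ be the number of ends of short segments that do not lie on a long segment. Counting the ends of short segments gives
\begin{equation}\label{eq:count}
n(T)=\frac{q_r(T)}2+\sum_{s\ \mathrm{long}}\left(1+\frac{b_r(s)}2\right),
\end{equation}
and therefore
\begin{equation}\label{eq:V}
V_r(T)=r^{-q_r(T)/2}\prod_{s\ \mathrm{long}}r^{-4}\,l(s)^{3-b_r(s)/2}\sqrt{b_r(s)!}.
\end{equation}

Theorem~\ref{thm:volume} is proved in Appendix~\ref{app:volume}. The short segments are integrated out with the help of Proposition~\ref{prop:anchors}. What remains is a system of disjoint sticks, which we now describe.

Let $Q=[0,M]^2$, where $M\ge1$ is a power of two. A \emph{dyadic interval} is an interval $[k2^j,(k+1)2^j]\subset[0,M]$ with integers $j,k\ge0$. A \emph{stick over $I$} is a line segment in $Q$ whose horizontal projection is the dyadic interval $I$. It is described by the heights $y_0,y_1$ of its ends. Let $\kappa$ be the measure on sticks that equals $|I|^2\,dy_0\,dy_1$ on the sticks over $I$. By \eqref{eq:haar}, on these sticks,
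\begin{equation}\label{eq:stick}
|I|^3\,d\ell\le|I|^2\,dy_0\,dy_1 .
\end{equation}
Let $\Pi$ be the measure $\sum_{k\ge0}\kappa^{\otimes k}/k!$ on finite families of sticks, restricted to the families that are pairwise disjoint.

\begin{proposition}\label{prop:sticks}
The total mass of $\Pi$ is at most $e^{42M^2}$.
\end{proposition}

The sticks of any single width already have a partition function exponential in $M^2$. Treating the widths separately would thus only give $e^{CM^2\log M}$. Proposition~\ref{prop:sticks} removes the logarithm by using the competition between sticks of different widths. This is what puts the critical value $K=6$ on the extensive side. The proof is in Appendix~\ref{app:sticks}.

\section{Extensivity of Gibbsian T-tessellations}
\label{sec:gibbs}

Let $h$ be a non-negative measurable functional defined on the T-tessellations of all the domains $D_R$. Its partition function is
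\[
Z_h(R)=\int h(T)\,\nu_R(dT).
\]

\begin{definition}
The functional $h$ is extensive if $\log Z_h(R)\le CR^2$ for all $R\ge1$.
\end{definition}

Stability in the sense of \cite{kams} is the bound $h(T)\le A^{n(T)}$. The next theorem gives the bound that should replace it in large domains, and shows that it is optimal for each blocking number separately.

\begin{theorem}\label{thm:criterion}
\begin{enumerate}
\item[(i)] Suppose that, for some $A>0$ and $\sigma\ge0$ independent of $R$,
\begin{equation}\label{eq:condition}
h(T)\le A^{n(T)}\prod_s\max\{1,l(s)\}^{3-b(s)/2+\sigma}.
\end{equation}
Then $\log Z_h(R)\le CR^{2+\sigma/2}$ for all $R\ge1$. In particular $h$ is extensive if $\sigma=0$.
\item[(ii)] Let $h(T)=\prod_s w(l(s),b(s))$, where $w\ge0$ and $\inf_{0<l\le1}w(l,0)>0$. Suppose that, for one value of $b$ and a positive non-decreasing function $g$,
\[
w(l,b)\ge g(l)\,l^{3-b/2}\qquad\text{for all }l\ge1 .
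\]
Then $\log Z_h(R)\ge cR^2\sqrt{g(\omega R)}$ for all large $R$, with $\omega$ as in Proposition~\ref{prop:ladders}. In particular $h$ is not extensive if $g$ is unbounded.
\end{enumerate}
\end{theorem}

For $g(l)=l^\sigma$ the two bounds have the same order. Part (i) follows from Theorem~\ref{thm:volume}, and part (ii) from Proposition~\ref{prop:ladders}. Details are in Appendix~\ref{app:criterion}.

\begin{example}[Penalties on blocking numbers]
Let $h(T)=\prod_sw(b(s))$, with $w(0)>0$ and $0\le w(b)\le A^{b+1}$. By \eqref{eq:sumb}, $h$ is stable with a constant that does not depend on $R$. By Theorem~\ref{thm:criterion}, it is extensive if and only if $w(b)=0$ for every $b\ge7$. No finite penalty on the blocking number seven is enough.
\end{example}

\begin{example}[Logarithmic penalties]
Consider the energy
\[
-\log h(T)=-n(T)\log\tau+\sum_s\bigl(\alpha+\beta\,b(s)\bigr)\log\max\{1,l(s)\}.
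\]
Whatever the value of $\tau$, it is extensive if and only if $\alpha\ge-3$ and $\beta\ge1/2$. These two inequalities say exactly that $-\alpha-\beta b\le3-b/2$ for all $b\ge0$.
\end{example}

\begin{example}[A minimal cell area]
Fix $a>0$. Let $h(T)=\tau^{n(T)}$ if $T\in\cT^K$ and all cells have area at least $a$, and let $h(T)=0$ otherwise. This model is extensive for $K\le6$. For $K\ge7$, although there are at most $R^2/a$ cells, we have for large $R$
\[
cR^2\log R\le\log Z_h(R)\le CR^2\log R .
\]
For the lower bound, apply Proposition~\ref{prop:ladders} with $b=7$ and $m$ a small multiple of $R^2$. The area constraint holds and the weighted mass is at least $(cR)^m$. For the upper bound, apply Theorem~\ref{thm:volume} with $r=1$, note that $V_1(T)\ge R^{-n(T)}$ by \eqref{eq:sumb}, and sum over $n\le R^2/a$.
\end{example}

\section{The CRTT with bounded blocking numbers}
\label{sec:threshold}

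Fix $\tau>0$ and an integer $K\ge2$. Let $\TT$ be the CRTT of $D_R$ with parameter $\tau$, conditioned to lie in $\cT^K$, and let $\NN=n(\TT)$. Put
\[
Z_K(R)=\int_{\cT^K}\tau^{n(T)}\,\nu_R(dT),\qquad
\gamma=\max\left\{2,\frac{K+2}4\right\}.
\]
An event holds \emph{with high probability} if its probability is at least $1-e^{-cR^\gamma}$ for all large $R$.

\subsection{Growth exponents}

\begin{theorem}\label{thm:threshold}
For all large $R$,
\[
cR^\gamma\le\log Z_K(R)\le CR^\gamma,
\]
and $cR^\gamma\le\NN\le CR^\gamma$ with high probability. In particular the model is extensive if and only if $K\le6$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:condition} holds with $A=\tau$ and $\sigma=\max\{0,K/2-3\}$, and $2+\sigma/2=\gamma$. This gives the upper bound for all $R\ge1$. The lower bound is Proposition~\ref{prop:weave} if $K\le6$. If $K\ge7$, it is Theorem~\ref{thm:criterion}(ii) with $b=K$ and $g(l)=\tau l^\sigma$.

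Let $c_1$ and $C_1$ be the constants in these two bounds. By scaling, for fixed $t>0$ and large $R$,
\[
\mean\,t^{\NN}=\frac{Z_K(tR)}{Z_K(R)}\le\exp\bigl((C_1t^\gamma-c_1)R^\gamma\bigr).
\]
Markov's inequality with $t=e$ bounds $\NN$ from above. Next take $t<1$ with $C_1t^\gamma\le c_1/2$. Then $\prob(\NN\le x)\le t^{-x}e^{-c_1R^\gamma/2}$, which bounds $\NN$ from below.
\end{proof}

The exponent does not depend on $\tau$. Hence the order of the log-partition function is unchanged if the density is multiplied by a factor between $c^{\,n(T)+1}$ and $C^{\,n(T)+1}$. The angle penalty of \cite[Example~4]{kams} is such a factor.

Theorem~\ref{thm:threshold} also has an enumerative form.

\begin{corollary}
The mean number of tessellations in $\cT^K$ supported by $n$ independent uniform lines hitting $D$ is at most $(Cn^{1-1/\gamma})^n$. If $K\ge6$ and $K+2$ divides $n$, it is at least $(cn^{1-1/\gamma})^n$.
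\end{corollary}

\begin{proof}
Up to a factor exponential in $n$, this mean is $n!\,v_n$, where $v_n=\nu_1(T\in\cT^K,\,n(T)=n)$. For the upper bound, use $(\tau R)^nv_n\le Z_K(R)$ with $R=n^{1/\gamma}$. For the lower bound, use Proposition~\ref{prop:ladders} with $b=K$ and $m=n/(K+2)$.
\end{proof}

The order $n^{n/2}$ is the one suggested heuristically by Kahn \cite[Section~5]{kahn} for typical lines without any constraint. As a bound on the mean over $\cT^K$, it holds up to exponential factors exactly when $K\le6$.

\subsection{Typical tessellations}

For $K\ge7$, take $r=R^{-(K-6)/8}$. Call \emph{rail} a long segment that blocks $K$ short ones. Call \emph{rung} a short segment with both ends on rails.

\begin{theorem}\label{thm:geometry}
The following statements hold with high probability.
\begin{enumerate}
\item[(a)] If $2\le K\le5$, then for every $x>1$ the proportion of segments longer than $x$ is at most $C/\log x$.
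\item[(b)] If $K\ge7$, the proportions of rails and of rungs are within $C/\log R$ of $2/(K+2)$ and $K/(K+2)$ respectively. For every $\delta\in(0,1)$, at most $C\NN/\log(1/\delta)$ rails are shorter than $\delta R$.
\item[(c)] If $K\ge7$, the points of $D_R$ within distance $CR^{1-\gamma}$ of a segment cover an area of at least $cR^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:geometry}. Part (c) shows that the degeneracy affects a positive fraction of the domain. It rules out the usual way of passing to the whole plane.

\begin{corollary}
Let $K\ge7$. Translate the union of the segments of $\TT$ so that an independent uniform point of $D_R$ becomes the origin. Every subsequential limit in distribution of this random closed set, as $R\to\infty$, has positive area with positive probability. In particular no such limit is the edge set of a random tessellation.
\end{corollary}

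\begin{proof}
Any limit is stationary, since a fixed translation changes only a vanishing fraction of $D_R$. Hitting a given closed disc centred at the origin is a closed event for the Fell topology. By (c), its probability under the limit is at least some $c>0$ that does not depend on the radius. So the limit contains the origin with probability at least $c$. Stationarity and Fubini's theorem give the claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The integrability theorem of \cite{kams,kahn} cannot be improved to a bound of the order of the area for all stable densities. It fails to have this form even when segments have at most eight edges and cells have a minimal area. With at most seven edges per segment the improvement holds, for every density whose stability constant does not depend on the domain. Condition \eqref{eq:condition} with $\sigma=0$ plays the role that stability plays for point processes.

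Several questions are left open.
\begin{itemize}
\item For $2\le K\le6$, does the conditioned CRTT converge to a stationary T-tessellation of the plane? Our estimates bound the density of vertices. They do not bound the total length per unit area, and they do not prove local finiteness of a limit.
\item What do typical tessellations look like for $K=6$? Ladders and perturbed Pythagorean tilings then both have weight exponential in $R^2$, so orders of magnitude cannot decide between long and bounded segments.
\item Does $R^{-\gamma}\log Z_K(R)$ converge? For $K\ge7$ the rails are macroscopic, so a limit should depend on the shape of $D$ and not only on its area.
\item The lower bound in Theorem~\ref{thm:criterion} uses short non-blocking segments. What is the threshold when these are forbidden?
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop:anchors}}
\label{app:anchors}

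Let $N(L)$ be the number of tessellations in $\cT(L)$ that contain the anchors of $L$. We use induction on $n$, the case $n=0$ being trivial. By \eqref{eq:sumb}, each such tessellation $T$ has at least $n/3$ segments $s$ with $b(s)\le2$.

Take one of them, on the line $\ell$. Delete it. Then extend the segments it blocked, one after the other, until they meet another segment or the boundary. The result is a tessellation $T'\in\cT(L\setminus\{\ell\})$ that contains the remaining anchors.

The segments of $T'$ that meet the relative interior of $s$ are exactly the extended ones, and they cross it. Let $i$ and $j$ be the numbers of these crossings on the two sides of the anchor of $\ell$. The data $(\ell,T',i,j)$ determine $T$. Indeed $s$ is recovered by moving along $\ell$ from its anchor in both directions, crossing $i$ and $j$ segments of $T'$ respectively, and stopping at the next segment or at the boundary. Each crossed segment is then cut at $s$, and the part containing its anchor is kept.

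There are six pairs $(i,j)$ with $i+j\le2$. Hence
\[
\frac n3\,N(L)\le6\sum_{\ell\in L}N(L\setminus\{\ell\})\le6n\,18^{n-1},
\]
which gives $N(L)\le18^n$.

\section{Proof of Proposition \ref{prop:weave}}
\label{app:weave}

Consider the translates of $[0,3]\times\{0\}$ and $\{2\}\times[0,3]$ by the lattice generated by $(2,1)$ and $(-1,2)$. They are the maximal segments $s_i$ of the Pythagorean tiling by squares of sides $1$ and $2$. Each of them blocks two others, at its two interior integer points. Each end is blocked in this way. Two segments that are not incident are at distance at least $1$.

Let $A_i$ be the set of lines passing within a small fixed distance of both ends of $s_i$. These sets have a common measure $\eta>0$. Choose $\ell_i\in A_i$ for all $i$, and replace $s_i$ by the part of $\ell_i$ between the lines chosen for its two blockers. If the fixed distance is small enough, all ends move by less than $1/10$. The incidences are then preserved and no new intersection appears. Moreover any non-degenerate piece of a perturbed segment determines its index: its direction tells whether $s_i$ is horizontal or vertical, and its position does the rest.

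Dilate the whole construction by $\rho=e/(\tau\eta)$, so that each $A_i$ has measure $e/\tau$. Choose the lines independently and uniformly, and intersect the perturbed segments with $D_R$. Since $D_R$ is convex, this almost surely gives an element of $\cT^2$. Let $\mathbf J$ be the finite set of indices present in it. For large $R$ we always have $|\mathbf J|\ge cR^2$.

The tessellation determines $\mathbf J$ and the lines indexed by $\mathbf J$. For a given $J$, the tuples $(\ell_i)_{i\in J}$ that can occur together with $\mathbf J=J$ have measure at least $(e/\tau)^{|J|}\,\prob(\mathbf J=J)$. By labelling,
\[
\int_{\cT^2}\tau^{n(T)}\,\nu_R(dT)\ge\sum_Je^{|J|}\,\prob(\mathbf J=J)\ge e^{cR^2}.
\]

\section{Proof of Proposition \ref{prop:sticks}}
\label{app:sticks}

A \emph{trapezoid over $I$} is the region between two non-crossing sticks over the dyadic interval $I$. If its vertical sides have lengths $h_0$ and $h_1$, its \emph{parameters} are $u=|I|h_0/2$ and $v=|I|h_1/2$. Its area is $u+v$. Put
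\[
\phi(t)=(1+t)^{-3},\qquad\psi(t)=\left(1+t+\tfrac3{16}t^2\right)^{-3}.
\]
With $t=14(u+v)$, define on $[0,\infty)^2$
\[
F(u,v)=e^{3t}\phi(t),\qquad G(u,v)=e^{3t}\psi(t).
\]
We show by induction on $|I|$ that the $\Pi$-mass of the families contained in a trapezoid over $I$ is at most $F(u,v)$. Applied to $Q$, this proves the proposition.

\paragraph{A convolution inequality.} Let $*$ denote convolution on $[0,\infty)^2$. We claim that
\begin{equation}\label{eq:conv}
G+4\,G*F\le F .
\end{equation}
On the rectangle $[0,14u]\times[0,14v]$, the sum of the two coordinates has density at most $\min\{x,t-x\}$ at $x$ under Lebesgue measure. Since $\psi\le\phi$,
\[
4\,(G*F)(u,v)\le\frac4{14^2}\,e^{3t}\int_0^t\phi(x)\phi(t-x)\min\{x,t-x\}\,dx .
\]
By symmetry, and because $\phi(t/2)\le8\phi(t)$, the integral is at most
\[
16\,\phi(t)\int_0^tx\,\phi(x)\,dx=8\,\phi(t)\,\frac{t^2}{(1+t)^2}.
\]
On the other hand,
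\[
1-\frac{\psi(t)}{\phi(t)}\ge1-\frac{1+t}{1+t+\frac3{16}t^2}\ge\frac3{16}\,\frac{t^2}{(1+t)^2}.
\]
Since $32/196<3/16$, inequality \eqref{eq:conv} follows. Iterating it gives
\begin{equation}\label{eq:series}
\sum_{k\ge0}4^k\,G^{*(k+1)}\le F .
\end{equation}

\paragraph{Families with no stick of full width.} We check that their mass is at most $G(u,v)$. If $|I|=1$, only the empty family is concerned, and $G\ge1$ because $1+t+\frac3{16}t^2\le e^t$.

If $|I|>1$, cut the trapezoid along its middle vertical line. Every stick lies in one of the two halves. Their areas are $(3u+v)/4$ and $(u+3v)/4$, so the corresponding values $t_1,t_2$ satisfy $t_1+t_2=t$ and $t_1t_2\ge\frac3{16}t^2$. By induction the mass is at most
\[
e^{3t}\phi(t_1)\phi(t_2)=e^{3t}(1+t+t_1t_2)^{-3}\le G(u,v).
\]

\paragraph{All families.} Suppose that exactly $k$ sticks have full width. They cut the trapezoid into $k+1$ trapezoids over $I$, whose parameters add up to $(u,v)$. List these from bottom to top. In terms of the parameters of the first $k$, the measure $\kappa^{\otimes k}/k!$ on disjoint families becomes $\prod_{i=1}^k4\,du_i\,dv_i$. Each remaining stick lies in one of the $k+1$ trapezoids and does not have full width. By the previous step, the mass is at most $4^kG^{*(k+1)}(u,v)$. Summing over $k$ and using \eqref{eq:series} completes the induction.

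\section{Proof of Theorem \ref{thm:volume}}
\label{app:volume}

By scaling, the integral depends on $R$ and $r$ only through $R/r$. So take $r=4$. Translate $D_R$ into $Q=[0,M]^2$, where $M$ is the least power of two that is at least $\max\{1,R\}$. Up to a null set, all lines are in general position and none is vertical.

\paragraph{Cores.} Call a long segment \emph{flat} if its slope is at most $1$ in absolute value, and \emph{steep} otherwise. Let $s$ be flat. Its horizontal projection has length $p$ with $l(s)/\sqrt2\le p\le l(s)$. Let $\lambda_s$ be the power of two in $[p/4,p/2)$. Since $p/4>1/2$, we have
\begin{equation}\label{eq:lambda}
\lambda_s\ge1,\qquad2\lambda_s<l(s)<6\lambda_s .
\end{equation}
The interior of the projection contains a dyadic interval of length $\lambda_s$. Let $I_s$ be the leftmost one. The \emph{core} of $s$ is the part of $s$ over $I_s$.

The cores of flat segments form a family $X(T)$ of disjoint sticks. Exchanging the two coordinates, we define in the same way $\lambda_s$, $I_s$ and the core of a steep segment, and we get a second family $Y(T)$. We shall prove that, for every measurable $\Phi\ge0$,
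\begin{equation}\label{eq:reduction}
\int_{n(T)=n}V_4(T)\,\Phi(X(T),Y(T))\,\nu_R(dT)\le1152^n\,e^R\iint\Phi\,d\Pi\,d\Pi .
\end{equation}
The theorem follows by taking $\Phi\equiv1$ and applying Proposition~\ref{prop:sticks}.

\paragraph{Left and right ends.} For a long segment $s$, let $c^-(s)$ and $c^+(s)$ be the numbers of short segments whose left end, respectively right end, lies on $s$. Put
\[
W^\pm(T)=\prod_{s\ \mathrm{long}}\lambda_s^{3-c^\pm(s)}\,c^\pm(s)! .
\]
Write $b=b_4(s)=c^-(s)+c^+(s)$. Then $b!\le2^b\,c^-(s)!\,c^+(s)!$. By \eqref{eq:lambda}, the ratio of $l(s)/4$ to $\lambda_s$ lies between $1/2$ and $2$, so that
\[
(l(s)/4)^{3-b/2}\le2^{3+b/2}\,\lambda_s^{3-b/2}.
\]
Using $2^{3+b}\le8^{1+b/2}$ and \eqref{eq:count}, we get
\[
V_4\le4^{-n}\,8^n\sqrt{W^-W^+}\le2^n\,\frac{W^-+W^+}2 .
\]
It is therefore enough to prove \eqref{eq:reduction} with $W^\pm$ in place of $V_4$ and $576$ in place of $1152$. We treat $W^-$. The other case is identical, with left and right exchanged.

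\paragraph{Encoding.} Suppose that there are $k_1$ flat, $k_2$ steep and $k$ short segments, with $k_1+k_2+k=n$. By symmetry of the integral in \eqref{eq:nu}, we may list the lines in this order, provided that $1/n!$ is replaced by $1/(k_1!\,k_2!\,k!)$.

The \emph{parent} of a short segment is the segment containing its left end, or the boundary if that end lies on the boundary. A parent segment has its own left end further to the left. So the parent map has no cycle.

Fix the lines, the intervals $I_s$ and the parent map. They determine $W^-$, $X$ and $Y$. They also determine an anchor on each line. For a long segment, take a point of its core that lies on no other line. For a short segment the left end is known, and we take a point just to its right, before any further intersection with a line or with the boundary. By Proposition~\ref{prop:anchors}, at most $18^n$ tessellations correspond to these data.

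\paragraph{Integration over the short segments.} Keep the cores and the parent map fixed. For a corresponding tessellation to exist, the line of each short segment must satisfy one of the following conditions.
\begin{itemize}
\item If its parent is a long segment $s$, it hits the line of $s$ within distance $6\lambda_s$ of the midpoint of the core. Such lines have measure $24\lambda_s/\pi\le8\lambda_s$.
\item If its parent is short, it hits the piece of length $4$ of the parent's line that starts at the parent's left end. This piece depends only on the lines of its ancestors. Such lines have measure $8/\pi\le8$.
\item If its parent is the boundary, it hits $D_R$. Such lines have measure at most $R$.
\end{itemize}
Integrate over these $k$ lines, children before parents. If the boundary has $c_0$ children, the admissible tuples have measure at most
\[
8^kR^{c_0}\prod_{s\ \mathrm{long}}\lambda_s^{c^-(s)}.
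\]
After multiplication by $W^-$ this becomes
\begin{equation}\label{eq:term}
8^kR^{c_0}\prod_{s\ \mathrm{long}}\lambda_s^3\,c^-(s)! .
\end{equation}

\paragraph{Summation.} There are $\binom{n+k}k\le4^n$ ways to prescribe the numbers $c_0,c_1,\dots,c_n$ of children of the boundary and of the $n$ segments. Each of them is realized by at most $k!/(c_0!\cdots c_n!)$ parent maps. Since $R^{c_0}/c_0!\le e^R$, the sum of \eqref{eq:term} over all parent maps is at most
\[
k!\;32^n\,e^R\prod_{s\ \mathrm{long}}\lambda_s^3 .
\]
The factor $k!$ cancels the factor $1/k!$ of the encoding step. It remains to sum over $k_1$, $k_2$ and the intervals $I_s$, and to integrate over the lines of the long segments with the weight $\prod_s\lambda_s^3/(k_1!\,k_2!)$. By \eqref{eq:stick}, the resulting measure on pairs $(X,Y)$ is at most $\Pi\otimes\Pi$. As $18\cdot32=576$, this proves \eqref{eq:reduction}.

\section{Proof of Theorem \ref{thm:criterion}}
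\label{app:criterion}

\paragraph{Part (i).} Put
\[
B=\max\{1,2AC_0\},\qquad\varepsilon=B^{-1}e^{-B/2},\qquad r=\varepsilon R^{-\sigma/4}.
\]
Since $r\le1$, short segments contribute a factor $1$ to the product in \eqref{eq:condition}. For long segments, replacing $b(s)$ by $b_r(s)$ can only increase that product. By \eqref{eq:V},
\[
\frac{h(T)}{V_r(T)}\le A^{n(T)}\,r^{q_r(T)/2}\prod_{s\ \mathrm{long}}\frac{\rho_s}{\sqrt{b_r(s)!}},
\]
where
\[
\rho_s=r^4\,l(s)^{b_r(s)/2-3}\max\{1,l(s)\}^{3-b_r(s)/2+\sigma}.
\]
If $l(s)\ge1$, then $\rho_s=r^4l(s)^\sigma\le\varepsilon^4$. If $r\le l(s)<1$, then $\rho_s\le r^4l(s)^{-3}\le r$. In both cases $\rho_s\le\varepsilon$. The inequality $b!\ge B^be^{-B}$ now gives
\[
\frac{\rho_s}{\sqrt{b_r(s)!}}\le B^{-1-b_r(s)/2}.
\]
Also $r\le B^{-1}$. By \eqref{eq:count}, it follows that $h(T)\le(A/B)^{n(T)}V_r(T)$. Theorem~\ref{thm:volume} yields
\[
Z_h(R)\le\sum_{n\ge0}2^{-n}\exp\bigl(C_0(1+\varepsilon^{-2}R^{2+\sigma/2})\bigr),
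\]
which is the required bound.

\paragraph{Part (ii).} Apply Proposition~\ref{prop:ladders} with $m\ge R\ge1/\omega$. Each of the $2m$ chords has weight at least $c\,g(\omega R)R^{3-b/2}$. The other $bm$ segments are non-blocking and have length at most $1$, so their weights are bounded below. Hence, for some $c_2>0$,
\[
Z_h(R)\ge\left(\frac{c_2\,g(\omega R)^2R^8}{m^4}\right)^m .
\]
Take $m=\lfloor(c_2/e)^{1/4}R^2\sqrt{g(\omega R)}\rfloor$, which exceeds $R$ when $R$ is large. Then $Z_h(R)\ge e^m$.

\section{Proof of Theorem \ref{thm:geometry}}
\label{app:geometry}

Let $E$ be the event $\{cR^\gamma\le\NN\le CR^\gamma\}$ of Theorem~\ref{thm:threshold}. Note that $Z_K(R)\ge1$.

\paragraph{Part (a).} If $K\le5$, the functional
\[
\tau^{n(T)}\,\mathbf 1_{\cT^K}(T)\prod_s\max\{1,l(s)\}^{1/2}
\]
satisfies \eqref{eq:condition} with $\sigma=0$. Hence $\mean\prod_s\max\{1,l(s)\}^{1/2}\le e^{CR^2}$. By Markov's inequality, with high probability $\sum_s\log\max\{1,l(s)\}\le CR^2$. On $E$ this is at most $C\NN$, and (a) follows.

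\paragraph{Part (b).} Put $\sigma=K/2-3$. Then $r^{-4}=R^\sigma$, $r^{-1}\ge R^{1/8}$ and $R^2/r^2=R^\gamma$. Let $T\in\cT^K$, and consider the factor $f=r^{-4}l^{3-b/2}$ of a long segment in \eqref{eq:V}, where $b=b_r(s)$ and $r\le l\le R$.
\begin{itemize}
\item If $b=K$, then $f=(R/l)^\sigma$.
\item If $6\le b<K$, then $f\ge R^{(K-b)/2}\ge R^{1/2}$.
\item If $b<6$, then $f\ge r^{-1-b/2}\ge R^{1/8}$.
\end{itemize}
Let $m(T)$ be the number of long segments that are not rails. We obtain
\begin{equation}\label{eq:deficit}
\log V_r(T)\ge\frac{\log R}8\left(\frac{q_r(T)}2+m(T)\right)+\sigma\sum_{s\ \mathrm{rail}}\log\frac R{l(s)} .
\end{equation}
All terms on the right are non-negative. In particular $V_r\ge1$ on $\cT^K$.

Summing Theorem~\ref{thm:volume} over $n\le CR^\gamma$ gives $\mean[V_r(\TT)\mathbf 1_E]\le e^{CR^\gamma}$. So $\log V_r(\TT)\le C\NN$ with high probability. By \eqref{eq:deficit}, this bounds the number of rails shorter than $\delta R$ as claimed. It also shows that $q_r(\TT)$ and $m(\TT)$ are at most $C\NN/\log R$.

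By \eqref{eq:count}, the number of rails multiplied by $1+K/2$ is then within $C\NN/\log R$ of $\NN$. Finally, at most $q_r(\TT)+Km(\TT)$ short segments are not rungs. This gives both proportions.

\paragraph{Part (c).} Dilate by $4/r$ and use the cores of Appendix~\ref{app:volume}. Then $4R/r\le M<8R/r$, so $M^2$ has order $R^\gamma$. By (b), there is a fixed $\delta>0$ such that, with high probability, at least $cM^2$ rails had length at least $\delta R$ before dilation. By \eqref{eq:lambda}, their intervals $I_s$ have length at least $\delta M/12$. The number of dyadic intervals of such length, on the two axes, is bounded independently of $R$. Hence one of them carries at least $c_3M^2$ cores, for some $c_3>0$.

Fix any dyadic interval $I$ of length at least $\delta M/12$, say on the horizontal axis. List the cores over $I$ from bottom to top. Let $a_i$ be the area of the trapezoid between the $i$th core and the previous one, or the bottom of $Q$ if $i=1$. Then $\sum_ia_i\le M^2$. Put
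\[
\Phi_I=\prod_i\left(1+\frac1{a_i}\right).
\]
To integrate $\Phi_I$, drop the constraint between the sticks over $I$ and the other sticks. Use the parameters $(u_i,v_i)$ of Appendix~\ref{app:sticks}, for which $a_i=u_i+v_i$, and insert the factor $e^{10(M^2-\sum_ia_i)}\ge1$. This gives
\[
\int\Phi_I\,d\Pi\le e^{42M^2}e^{10M^2}\sum_{k\ge0}\left(4\int_0^\infty\left(1+\frac1a\right)e^{-10a}\,a\,da\right)^k\le2e^{52M^2},
\]
because the quantity in the large brackets equals $0.44$.

Since $V_r\ge1$ on $\cT^K$, inequality \eqref{eq:reduction} and scaling give $\mean[\Phi_I\mathbf 1_E]\le e^{CM^2}$. So, with high probability and for all these intervals $I$ at once,
\[
\sum_i\log\left(1+\frac1{a_i}\right)\le CM^2 .
\]

Now take the interval that carries at least $c_3M^2$ cores. For $\varepsilon\in(0,1)$, at most $CM^2/\log(1/\varepsilon)$ of the $a_i$ are smaller than $\varepsilon$, and at most $\varepsilon M^2$ are larger than $1/\varepsilon$. For a small fixed $\varepsilon$ and large $R$, at least $c_3M^2/2$ indices $i\ge2$ therefore satisfy $\varepsilon\le a_i\le1/\varepsilon$.

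Each corresponding trapezoid is the convex hull of two cores, so it lies in the domain. These trapezoids have disjoint interiors and total area at least $\varepsilon c_3M^2/2$. Their vertical sides are at most $2a_i/|I|\le C/M$. After undoing the dilation, they cover an area of at least $cR^2$, and all their points lie within distance $Cr^2/R=CR^{1-\gamma}$ of a segment. This proves (c).

\end{document}
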